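# The oracle complexity of optimality conditions in nonsmooth and multilevel minmax programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The necessary optimality conditions of a minmax program involve a convex combination over several points of the inner problem. We determine, up to a constant factor in the exponent, how many function and gradient evaluations are needed to satisfy them approximately, when the inner points must be exhibited but need only be approximately stationary. Let the objective be $M$-Lipschitz, let $\Delta$ bound the duality gap at the starting point, and put $\nu=\Delta/(\delta\varepsilon)$. For unconstrained programs with any fixed number of alternating levels, a randomized algorithm attains residual $\varepsilon$ with Goldstein radius $\delta$ after $2^{O(\nu)}(M/\varepsilon)^{O(1)}$ expected evaluations, in every dimension and without convexity. With at least two levels, large $\nu$ and $M\ge\varepsilon\sqrt\nu$, every randomized algorithm needs $2^{\Omega(\nu)}$ evaluations. If the gradient is $L$-Lipschitz and $M^2\ge L\Delta$, the corresponding exponent is $L\Delta/\varepsilon^2$ and the algorithm is deterministic. The upper bound extends to two-level programs with coupled constraints under a uniform regularity condition.

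**Keywords:** minmax programming; multilevel programming; optimality conditions; Goldstein subdifferential; oracle complexity

**AMS Subject Classifications:** 49K35; 90C47; 90C60

## 1. Introduction

This article is concerned with the minmax program

$$\text{(P)}\qquad \min_{x\in X}\varphi(x),\qquad \varphi(x):=\max_y\{f(x,y)\mid g(x,y)\le0\},\quad X:=\{x\in\mathbb R^n\mid G(x)\le0\},$$

where $f$, $g$ and $G$ are real-valued Lipschitz functions. A finite system of inequalities is represented by its maximum. We also treat the unconstrained program with $k$ alternating levels,

$$(\mathrm P_k)\qquad \min_{x_1}\ \max_{x_2}\ \min_{x_3}\ \cdots\ f(x_1,\dots,x_k).$$

Necessary conditions for (P) go back to Schmitendorf [17] for fixed inner constraints and to Ishizuka [13] for coupled ones. Zemkoho [20, Theorem 3.1] derived them for Lipschitz data, under constraint qualifications and inner semicompactness of the inner solution mapping. In terms of Clarke subdifferentials, his result provides, at a local solution $x$, inner maximizers $y_1,\dots,y_{n+1}$, convex weights $v_s$ and complementary multipliers $\alpha,\beta_s\ge0$ with

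$$(u_s,0)\in\partial f(x,y_s)-\beta_s\partial g(x,y_s),\qquad 0\in\sum_s v_su_s+\alpha\,\partial G(x).\tag{1.1}$$

One inner point suffices under inner semicontinuity or concavity assumptions [11,20], but not in general. For example, the solution $x=0$ of $\min_x\max_{|y|\le1}(x-y)^2$ needs both maximizers $y=\pm1$.

We ask how expensive it is to *solve* (1.1). Global maximality of the $y_s$ cannot be checked from local information, so we drop it and keep the first-order system.

The complexity results known to us answer other questions. Some algorithms assume a global maximization oracle [14], concavity [18] or a Kurdyka–Łojasiewicz property [15] in the inner problem. Others replace the inner player by a restricted adversary [9,16]. Hardness was established by Daskalakis et al. [7] for joint constraints and by Bernasconi and Castiglioni [2] for product constraints. The closest work is that of Bernasconi et al. [3], who prove a lower bound of $2^{n^{\Omega(1)}}$ queries for smooth problems on the cube at inverse polynomial accuracy. These hardness results concern a single stationary pair $(x,y)$. They give no lower bound for (1.1), which is easier to satisfy.

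Let $f$ be $M$-Lipschitz and let $\Delta$ bound its duality gap at the starting point. We allow a residual $\varepsilon$ and subgradients taken within distance $\delta$, and we put $\nu:=\Delta/(\delta\varepsilon)$. Let $Q_k$ be the least number of oracle calls with which a randomized algorithm solves the first-order system of $(\mathrm P_k)$, with probability at least $1/2$, in all dimensions. Our main result is that, for each fixed $k\ge2$ and all large $\nu$,

$$\log Q_k=\Theta\!\left(\frac{\Delta}{\delta\varepsilon}\right)\qquad\text{whenever}\quad \sqrt\nu\le M/\varepsilon\le2^{\nu}.\tag{1.2}$$

For minimization, $O(\nu M^2/\varepsilon^2)$ calls suffice [8,21]. Thus the second level costs exactly one exponential, further levels do not cost another, and the dimension does not enter.

The algorithm builds a polygonal path on which the minimizing variables are pinned at one end and the maximizing variables at the other. Alternating passes of this kind occur in the game induction principles of Skelley and Thapen [19]. We borrow gradient sampling from [8,21], the learning of increments from [6], and nested projections from Haugazeau [12]. The exponent is controlled through the quadratic variation of the path over time. The lower bound uses the hidden directions and the soft projection of Carmon et al. [4], arranged along the depth-first traversal of a binary tree.

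Section 2 contains the definitions. The upper bound and its extension to (P) are proved in Section 3, and the lower bound in Section 4. Section 5 treats smooth data and Section 6 concludes.

## 2. Tools from nonsmooth analysis

All norms are Euclidean and $\mathbb B$ is the closed unit ball. Let $f$ be $M$-Lipschitz on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}$, and let $\partial f$ be its Clarke subdifferential [5]. We use the blockwise *Goldstein subdifferential* [10]

$$\partial_\delta f(a):=\operatorname{co}\bigcup\{\partial f(z)\mid \|z_j-a_j\|\le\delta,\ j=1,\dots,k\}.$$

Define convex sets $T_j(a_1,\dots,a_j)\subseteq\mathbb R^{n_1+\dots+n_j}\times\mathbb R_+$ by $T_k(a):=\partial_\delta f(a)\times\{0\}$ and

$$T_{j-1}(a_1,\dots,a_{j-1}):=\operatorname{co}\big\{(u,r+\|w\|)\ \big|\ a_j\in\mathbb R^{n_j},\ ((u,w),r)\in T_j(a_1,\dots,a_j)\big\}.\tag{2.1}$$

Here $w$ is the $j$th block, and $r$ accumulates the residuals of the deeper levels. Every $(u,r)\in T_j$ has $\|u\|\le M$.

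A *$(\delta,\varepsilon)$-certificate* consists of a point $a_1$, a pair $(u,r)\in T_1(a_1)$ with $\|u\|+r\le\varepsilon$, and the finite tree of points, weights and subgradients that represents this pair through (2.1). For $k=2$ it consists of $x$, points $y_s$ and convex weights $v_s$ such that

$$(u_s,w_s)\in\partial_\delta f(x,y_s),\qquad \Big\|\sum_sv_su_s\Big\|+\sum_sv_s\|w_s\|\le\varepsilon.\tag{2.2}$$

For $\delta=\varepsilon=0$ this is (1.1) without constraints. The argument of [20] iterates to any number of levels.

**Proposition 2.1** (Certificates are necessary for optimality) *Put $\varphi_k:=f$. For $j=k,\dots,2$, obtain $\varphi_{j-1}$ by minimizing ($j$ odd) or maximizing ($j$ even) $\varphi_j$ over $x_j$. Assume that the corresponding solution mappings are nonempty-valued and locally bounded. Then every local minimizer of $\varphi_1$ has a $(0,0)$-certificate.*

*Proof* All $\varphi_j$ are Lipschitz. If $\varphi_{j-1}$ is differentiable at $a$ and $a_j$ is optimal there, then $(\nabla\varphi_{j-1}(a),0)$ is a Fréchet subgradient or supergradient of $\varphi_j$ at $(a,a_j)$. It therefore lies in $\partial\varphi_j(a,a_j)$. Taking limits and convex hulls gives

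$$\partial\varphi_{j-1}(a)\subseteq\operatorname{co}\{u\mid(u,0)\in\partial\varphi_j(a,a_j)\text{ for some optimal }a_j\}.$$

By downward induction, $\partial\varphi_j(a)\times\{0\}\subseteq T_j(a)$ for $\delta=0$. Finally, $0\in\partial\varphi_1(a_1)$ at a local minimizer. ■

Suppose that $\nabla f$ is $L$-Lipschitz, and replace the subgradient at each leaf $a$ of a certificate by $\nabla f(a)$. The change has norm at most $\sqrt kL\delta$, so the norms of its blocks sum to at most $kL\delta$. By the triangle inequality,

$$\text{a }(\delta,\varepsilon)\text{-certificate yields a }(0,\varepsilon+kL\delta)\text{-certificate with the same points and weights.}\tag{2.3}$$

The *gap* of $f$ at a starting point $x^0$ is

$$\sup\{f(x)\mid x_j=x_j^0\text{ for odd }j\}-\inf\{f(x)\mid x_j=x_j^0\text{ for even }j\}.$$

It equals $f(x^0)-\inf f$ for $k=1$ and the usual duality gap for $k=2$.

An *oracle call* at $z$ returns $f(z)$ and, if it exists, $\nabla f(z)$. An algorithm is given $x^0,M,\Delta,\delta,\varepsilon$ and must output a whole certificate. Only oracle calls are counted.

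Finally, the *quadratic variation* of a finite sequence $z(0),z(1),\dots$ of vectors is

$$V(z):=\max_{t_0<\dots<t_q}\Big(\sum_{l=1}^q\|z(t_l)-z(t_{l-1})\|^2\Big)^{1/2}.$$

It is a seminorm. If $d'$ and $d''$ are the least-norm points of closed convex sets $P'\supseteq P''$, then $\langle d',d''-d'\rangle\ge0$, that is,

$$\|d''-d'\|^2\le\|d''\|^2-\|d'\|^2.\tag{2.4}$$

## 3. Minmax programs with Lipschitzian data

Let $\Delta,\delta>0$ and $0<\varepsilon\le M$. Put

$$\rho:=\frac\delta3,\qquad N:=\lceil12\nu\rceil,\qquad K:=\frac{4k^2M^2}{\varepsilon^2},\qquad \theta_j:=\rho\varepsilon\Big(1-\frac{j-1}{2k}\Big)\quad(1\le j\le k+1).$$

For $1\le i\le N$ and $1\le j\le k$, the *cell* $(i,j)$ stores an anchor $a_{ij}\in\mathbb R^{n_j}$, an increment $d_{ij}\in\mathbb R^{n_j}$ and a finite set $C_{ij}$ of pairs $(u,r)$. To *clear* a cell is to set $C_{ij}:=\emptyset$ and $d_{ij}:=0$. Initially all cells are clear and $a_{ij}=x_j^0$. Write $d_i^{\le j}:=(d_{i1},\dots,d_{ij})$, $d_i:=d_i^{\le k}$ and

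$$P_{ij}:=\{d\in\mathbb R^{n_j}\mid\langle u,(d_i^{\le j-1},d)\rangle-\rho r\le-\theta_j\ \text{ for all }(u,r)\in C_{ij}\}.$$

The current increments determine a path $p_0,\dots,p_N$ by

$$p_i-p_{i-1}=d_i,\qquad p_{0,j}=x_j^0\ \ (j\text{ odd}),\qquad p_{N,j}=x_j^0\ \ (j\text{ even}).$$

If the gap at $x^0$ is at most $\Delta$, these boundary conditions give

$$f(p_0)-f(p_N)\le\Delta\le N\rho\varepsilon/4.\tag{3.1}$$

The *base* $b_{ij}$ of a cell is $p_{i-1,j}$ for odd $j$ and $p_{i,j}$ for even $j$. The *outward order* on level $j$ is $i=1,\dots,N$ for odd $j$ and $i=N,\dots,1$ for even $j$. A base depends only on the increments that precede it in the outward order on its own level.

One *round* of the algorithm consists of three steps.

**Step 1.** Evaluate $f$ along the path and, using (3.1), choose $i$ with $f(p_i)-f(p_{i-1})\ge-\rho\varepsilon/4$. Draw $z=p_{i-1}+td_i+\xi$, with $t$ and $\xi$ independent and uniform in $[0,1]$ and $\frac{\rho\varepsilon}{16M}\mathbb B$, until $\langle\nabla f(z),d_i\rangle\ge-\rho\varepsilon/2$. Put $(u,r):=(\nabla f(z),0)$ and $j:=k$.

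**Step 2.** Add $(u,r)$ to $C_{ij}$.

- If $P_{ij}$ meets $\rho\mathbb B$, *update* the cell: let $d_{ij}$ be the least-norm point of $P_{ij}$. Clear the cells $(i,j')$ with $j'>j$ and go to Step 3.
- Otherwise choose $((u',w),r')\in\operatorname{co}C_{ij}$ with
$$\langle u',d_i^{\le j-1}\rangle-\rho(r'+\|w\|)>-\theta_j.\tag{3.2}$$
If $j=1$, output $a_{i1}$ and $(w,r')$ with its tree, and stop. If $j>1$, repeat Step 2 with $(u,r):=(u',r'+\|w\|)$ and $j:=j-1$.

**Step 3.** Visit the levels $j=1,\dots,k$ in turn, and the cells of each level in outward order. If the visited cell has $\|b_{ij}-a_{ij}\|>\rho$, *re-anchor* it: put $a_{ij}:=b_{ij}$ and clear the cells $(i,j')$ with $j'\ge j$.

**Theorem 3.1** (Dimension-free upper bound in the nonsmooth case) *Let $f$ be $M$-Lipschitz with gap at most $\Delta$ at $x^0$, and let $\delta>0$ and $0<\varepsilon\le M$. With probability one the algorithm outputs a $(\delta,\varepsilon)$-certificate for $(\mathrm P_k)$. It performs at most $\big((K+1)11^N\big)^k$ rounds, and each round uses at most $N+1+16\sqrt k\,M/\varepsilon$ oracle calls in expectation.*

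*Proof* *Correctness.* We claim that, at the start of every round, all cells satisfy:

(a) $\|b_{ij}-a_{ij}\|\le\rho$;

(b) $C_{ij}\subseteq T_j(a_{i1},\dots,a_{ij})$;

(c) $d_{ij}$ is the least-norm point of $P_{ij}$, and $\|d_{ij}\|\le\rho$.

This holds initially. Assuming it at the start of a round, we check that every pair entering Step 2 satisfies

$$(u,r)\in T_j(a_{i1},\dots,a_{ij}),\qquad\langle u,d_i^{\le j}\rangle-\rho r\ge-\theta_{j+1}.\tag{3.3}$$

For $j=k$, this holds because $\theta_{k+1}=\rho\varepsilon/2$ and each block of $z$ is within $3\rho=\delta$ of its anchor. If $P_{ij}\cap\rho\mathbb B=\emptyset$, then

$$\min_{\|d\|\le\rho}\ \max_{((u',w),r')\in\operatorname{co}C_{ij}}\ \langle u',d_i^{\le j-1}\rangle+\langle w,d\rangle-\rho r'>-\theta_j.$$

The minimax theorem provides a pair satisfying (3.2). By (2.1), this gives (3.3) for $j-1$. For $j=1$, inequality (3.2) reads $r'+\|w\|<\varepsilon$, so the output is a certificate.

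Whenever $a_{ij}$ or $d_{ij}$ changes, all deeper cells with the same $i$ are cleared, and a change of $a_{ij}$ also clears $(i,j)$. Hence (b) and (c) persist. In Step 3, a base does not change once its cell has been visited, so (a) is restored.

*Cost of a round.* By the theorems of Rademacher and Fubini,

$$\mathbb E\langle\nabla f(z),d_i\rangle=\mathbb E\big[f(p_i+\xi)-f(p_{i-1}+\xi)\big]\ge-\tfrac38\rho\varepsilon.$$

The variable $\langle\nabla f(z),d_i\rangle+\rho\varepsilon/2$ thus has mean at least $\rho\varepsilon/8$, and it is at most $2\sqrt k\rho M$. It is therefore positive with probability at least $\varepsilon/(16\sqrt kM)$.

*Number of rounds.* Consider any finite initial sequence of rounds in which the algorithm does not stop. Each of them contains exactly one update. The clearings of a cell divide its history into *lives*. Let $E_{ij}$, $U_{ij}$ and $R_{ij}$ be the numbers of lives, updates and re-anchorings of $(i,j)$. Put

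$$W_j:=1+\sum_{j'\le j}\sum_{i=1}^N(U_{ij'}+R_{ij'}),\qquad W_0:=1.$$

A cell is cleared only by its own re-anchoring, or by an update or re-anchoring of a cell $(i,j')$ with $j'<j$. Hence

$$E_{ij}\le W_{j-1}+R_{ij}.\tag{3.4}$$

During one life, $d_i^{\le j-1}$ is constant and $P_{ij}$ shrinks. By (3.3), each update moves $d_{ij}$ by at least $(\theta_j-\theta_{j+1})/M=\rho/\sqrt K$. By (2.4) and (c), a life contains at most $K$ updates, so

$$U_{ij}\le KE_{ij}.\tag{3.5}$$

Now regard $d_{ij}$ and $b_{ij}$ as sequences, recorded initially and at the end of each round. Along any subsequence of $d_{ij}$, the squared differences within one life sum to at most $\rho^2$, by (2.4). Fewer than $E_{ij}$ differences join distinct lives, and each has squared norm at most $4\rho^2$. Moreover, successive anchors are recorded values of $b_{ij}$ and are more than $\rho$ apart. Therefore

$$V(d_{ij})^2\le5\rho^2E_{ij},\qquad\rho^2R_{ij}\le V(b_{ij})^2.\tag{3.6}$$

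Fix $j$ and put $s_i:=\sqrt{W_{j-1}}+V(b_{ij})/\rho$. By (3.4) and (3.6), both $E_{ij}$ and $R_{ij}$ are at most $s_i^2$. If $i'$ follows $i$ in the outward order, then $b_{i'j}=b_{ij}\pm d_{ij}$. Since $V$ is a seminorm,

$$s_{i'}\le s_i+V(d_{ij})/\rho\le(1+\sqrt5)s_i.$$

The first base is constant, and $(1+\sqrt5)^2<11$. Hence $\sum_is_i^2\le W_{j-1}(11^N-1)/10$. With (3.5) we obtain

$$W_j\le W_{j-1}+(K+1)\sum_is_i^2\le(K+1)11^N\,W_{j-1}.$$

There are at most $W_k-1$ updates, which proves the bound on the number of rounds. ■

**Remark 3.1** (Number of inner points) For $k=2$, minimize $\sum_sv_s\|w_s\|$ over the convex weights that preserve $\sum_sv_su_s$. A basic solution of this linear program has at most $n_1+1$ positive weights, as in (1.1).

**Remark 3.2** (Nearly equal values) Exact inner maximizers have equal objective values, and this can be retained approximately. Take $N:=\lceil24\nu\rceil$ and $\ell_i:=f(x^0)+\Delta-2i\Delta/N$. Then $f(p_0)\le\ell_0$ and $f(p_N)\ge\ell_N$, so Step 1 can choose $i$ with $f(p_{i-1})\le\ell_{i-1}$ and $f(p_i)\ge\ell_i$. All leaves of the output belong to one index $i$. When created, each was within $2\sqrt k\rho$ of both $p_{i-1}$ and $p_i$. Their objective values therefore differ by at most $2\sqrt kM\delta$.

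We now return to (P). We use a uniform counterpart of the upper and lower level regularity conditions of [20]: for some $\gamma>0$,

$$\begin{aligned}g(x,y)>0,\ (u,w)\in\partial_\delta g(x,y)&\ \Longrightarrow\ \|w\|\ge\gamma,\\ G(x)>0,\ \xi\in\partial_\delta G(x)&\ \Longrightarrow\ \|\xi\|\ge\gamma.\end{aligned}\tag{3.7}$$

Put $\lambda:=2M/\gamma$, $\mu:=\lambda(1+\lambda)$ and $\Phi:=f-\lambda\max\{g,0\}+\mu\max\{G,0\}$.

**Corollary 3.2** (Upper bound with coupled constraints) *Let $f,g,G$ be $M$-Lipschitz, let (3.7) hold, and let $\Phi$ have gap at most $\Delta$ at the starting point. Let $\delta>0$ and $0<\varepsilon\le M/2$. Within the bounds of Theorem 3.1 for $k=2$ and Lipschitz constant $(1+\lambda)^2M$, one can compute $x$, points $y_s$, convex weights $v_s$, multipliers $\alpha,\beta_s\ge0$ and vectors*

$$\xi\in\partial_\delta G(x),\qquad(u_s,w_s)\in\partial_\delta f(x,y_s)-\beta_s\partial_\delta g(x,y_s)$$

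*such that*

$$\Big\|\sum_sv_su_s+\alpha\xi\Big\|+\sum_sv_s\|w_s\|\le2(2+\lambda)\varepsilon.\tag{3.8}$$

*The constraint values $G(x)$ and $g(x,y_s)$ are at most $2M\delta$, and a multiplier vanishes if its constraint value is below $-2M\delta$.*

*Proof* Apply Theorem 3.1 to $\Phi$, whose gradient is almost everywhere

$$\nabla f-\lambda\mathbf 1_{\{g>0\}}\nabla g+\mu\mathbf 1_{\{G>0\}}(\nabla G,0).$$

Grouping the sampled gradients gives vectors of the stated form, with $\alpha\in[0,\mu]$, $\beta_s\in[0,\lambda]$ and the left side of (3.8) at most $\varepsilon$. A multiplier is zero if its constraint value is below $-2M\delta$, and equals its upper bound if that value exceeds $2M\delta$.

We have $\|u_s\|\le(1+\lambda)M$. If $G(x)>2M\delta$, the first norm in (3.8) would be at least $\mu\gamma-(1+\lambda)M>\varepsilon$, which is impossible. If $g(x,y_s)>2M\delta$, then $\|w_s\|\ge\lambda\gamma-M=M$. Such indices therefore have total weight $\omega\le\varepsilon/M\le1/2$. Delete them, and divide $\alpha$ and the other weights by $1-\omega$. The residual becomes at most $2(\varepsilon+\omega(1+\lambda)M)\le2(2+\lambda)\varepsilon$. ■

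## 4. Minmax programs with a hidden tree structure

We now show that the exponent in Theorem 3.1 has the right order. All constants in this section, including those in $O(\cdot)$, are absolute.

**Theorem 4.1** (Lower bound for any number of inner points) *There are constants $c,C>0$ with the following property. Let $k\ge2$, $\nu\ge C$ and $M\ge\varepsilon\sqrt\nu$. For every randomized algorithm making at most $2^{c\nu}$ oracle calls, there is an $M$-Lipschitz function $f$, with gap at most $\Delta$ at the origin, for which the algorithm outputs a $(\delta,\varepsilon)$-certificate with probability less than $1/20$. This function is $C^\infty$, has a $(C\varepsilon/\delta)$-Lipschitz gradient and depends on at most $C\nu^2$ variables. The result remains true if the oracle returns derivatives of all orders.*

We first construct a function $h$ on a product of balls. Fix integers $D,d\ge1$. The outer variable has blocks $a_1,\dots,a_D,b_0,\dots,b_{D-1}$, and the inner variable has blocks $c_0,\dots,c_D$. Each block lies in the unit ball of $\mathbb R^d$.

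The letters $u,v,w$ now denote binary words of length at most $D$. The notation $v>u$ means that $|v|=|u|$ and $v$ is lexicographically later. We choose unit vectors in $\mathbb R^d$, called *keys*: $\hat a_u$ for $u\ne\emptyset$, $\hat b_u$ for $|u|<D$, and $\hat c_u$ for all $u$. The keys are *separated* if their pairwise inner products are at most $0.1$. In that case a point of the unit ball has inner product at least $0.75$ with at most one key.

Let $\chi=0$ on $(-\infty,0.8]$, $\chi=1$ on $[0.9,\infty)$, and

$$\chi(s):=\Big(1+\exp\Big(\frac1{s-0.8}-\frac1{0.9-s}\Big)\Big)^{-1}\qquad(0.8<s<0.9).$$

This function is $C^\infty$ and satisfies $\chi'\ge\chi(1-\chi)$. Since it is nonnegative with bounded second derivative, $\chi'=O(\sqrt\chi)$.

For $|u|=i$, whenever the keys involved exist, put $s_u:=\langle b_i,\hat b_u\rangle$, $t_u:=\langle c_i,\hat c_u\rangle$ and

$$A_u:=\chi(\langle a_i,\hat a_u\rangle),\qquad B_u:=\chi(s_u),\qquad C_u:=\chi(t_u),\qquad A_\emptyset:=1.$$

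Informally, $A_u$ says that the outer player has entered the node $u$, $B_u$ that it has turned right there, and $C_u$ that the inner player has closed $u$. Define

$$m_u:=A_u(1-C_u),\qquad P_{u0}:=A_u(1-B_u),\qquad P_{u1}:=A_uB_u,$$

$$F_u:=A_uC_u+\sum_{v>u}A_v,\qquad Z_u:=\sum_{v>u}P_v,$$

$$H_u:=3+(1-B_u)\langle a_{i+1},\hat a_{u0}\rangle+B_u\big(3+\langle a_{i+1},\hat a_{u1}\rangle\big).$$

Thus $m$, $P$, $F$ and $Z$ indicate that a node is open, pointed to, finished and obsolete, respectively. For $|u|=D$ we set $H_u:=2$ and $F_{u1}:=1$. Finally,

$$h:=-\sum_um_uH_u+\sum_um_uF_{u1}(1+t_u)-\sum_um_uZ_u(1-t_u)+\sum_{|u|<D}P_{u0}F_{u0}(1-s_u).\tag{4.1}$$

Suppose that the keys are separated. Then $m,P,F,Z\in[0,1]$ and $H\in[2,7]$. Near any point, at most one word $u$ of each length $i$ contributes to (4.1). Its contribution involves boundedly many keys, and only blocks with indices $i-1,i,i+1$. Consequently,

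$$|h|=O(D),\qquad\|\nabla_qh\|=O(1)\ \text{ for each block }q,\qquad\|\nabla^2h\|=O(1),\tag{4.2}$$

the last because the Hessian is block banded with bounded blocks.

**Lemma 4.2** (Stationarity requires the last key) *There is a constant $\tau>0$ with the following property. Let the keys be separated, fix the outer variable, and let the inner variable be random with finite support. Suppose that, for every unit vector $e$,*

$$\langle\mathbb E\nabla_qh,e-q\rangle\ge-\tau\quad\text{for each outer block }q,\tag{4.3}$$

$$\langle\nabla_qh,e-q\rangle\le\tau\quad\text{for each inner block }q\text{ and each realization}.\tag{4.4}$$

*Then $\Pr[C_\emptyset>0]>1/2$.*

*Proof* *The blocks $c_i$.* Let $|u|=i$ and $A_u>0$. Then $h$ depends on $c_i$ only through $t_u$. The coefficient of $m_u$ in (4.1) is nonpositive because $H_u\ge2$, and the coefficient of $F_u$ is nonnegative. Hence

$$\partial h/\partial t_u\ge m_u(F_{u1}+Z_u).$$

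If $m_u>0$, then $t_u<0.9$. Taking $e=\hat c_u$ in (4.4), we obtain

$$m_u(F_{u1}+Z_u)\le10\tau\qquad\text{for every }u\text{ and every realization}.\tag{4.5}$$

*The blocks $b_i$.* Let $|u|=i<D$ and $A_u>0$. Then $h$ depends on $b_i$ only through $s_u$. We have $\partial H_u/\partial B_u\ge1$. Every $Z_w$ is nondecreasing in $B_u$, and $P_{u0}$ is nonincreasing. Hence

$$\partial h/\partial s_u\le-m_u\chi'(s_u)-P_{u0}F_{u0}.$$

If $s_u<0.9$, taking $e=\hat b_u$ in (4.3) gives

$$B_u(1-B_u)\,\mathbb Em_u+P_{u0}\,\mathbb EF_{u0}\le10\tau.\tag{4.6}$$

If $s_u\ge0.9$ or $A_u=0$, the left side vanishes. So (4.6) holds whenever $|u|<D$.

*Small terms have small gradients.* Fix a block $a_{i+1}$. Apart from $-m_uH_u$ with $|u|=i$, each term of (4.1) that depends on this block is locally of the form $\kappa A_w$, where $|w|=i+1$ and $\kappa=O(1)$ does not depend on $a_{i+1}$. Since $\chi'=O(\sqrt\chi)$,

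$$\|\nabla_{a_{i+1}}(\kappa A_w)\|=O\big(\sqrt{|\kappa A_w|}\big).\tag{4.7}$$

Only boundedly many terms contribute. By (4.5), (4.6) and Jensen's inequality, the last three sums in (4.1) contribute $O(\sqrt\tau)$ to $\mathbb E\nabla_{a_{i+1}}h$.

*Descent through the tree.* Call $u$ *good* if $A_u=1$ and $\Pr[m_u\ge1/2]\ge1/2$. If the conclusion fails, the root is good. By (4.5), no word of length $D$ is good when $\tau$ is small. It therefore suffices to show that a good word $u$ with $|u|=i<D$ has a good child.

Since $\mathbb Em_u\ge1/4$, inequality (4.6) gives $\min\{B_u,1-B_u\}\le80\tau$. Let $v$ be the child of $u$ with $P_v\ge1-80\tau\ge1/2$. By (4.6) and (4.5), respectively,

$$\mathbb EF_v\le20\tau\ \text{ if }v=u0,\qquad F_v\le20\tau\text{ on }\{m_u\ge1/2\}\ \text{ if }v=u1.\tag{4.8}$$

Let $w\ne v$ have length $i+1$. If $w<v$, then $Z_w\ge P_v\ge1/2$, and (4.5) gives $m_w\le20\tau$. If $w>v$, the nonrandom number $A_w$ is at most $F_v$ in every realization, and (4.8) gives $m_w\le A_w\le20\tau$. By (4.7), the term $-m_wH_w$ contributes $O(\sqrt\tau)$ in both cases.

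Only $-m_uH_u$ and $-m_vH_v$ remain. The expected gradient of the first is $-(\mathbb Em_u)\hat a_v+O(\tau)$, and that of the second is a nonpositive multiple of $\hat a_v$. Thus

$$\mathbb E\nabla_{a_{i+1}}h=-\lambda\hat a_v+O(\sqrt\tau)\qquad\text{with }\lambda\ge1/4.$$

Taking $e=\hat a_v$ in (4.3) gives $1-\langle a_{i+1},\hat a_v\rangle=O(\sqrt\tau)$. For small $\tau$ it follows that $A_v=1$, and hence $F_v=1-m_v$. If $v=u0$, then (4.8) and Markov's inequality show that $v$ is good. If $v=u1$, then (4.8) gives $m_v\ge1/2$ on $\{m_u\ge1/2\}$, so $v$ is again good. None of the restrictions on $\tau$ depends on $i$, $D$ or $d$. ■

To remove the constraints, put $\sigma(q):=\sqrt{1+\|q\|^2}$ and $\pi(q):=q/\sigma(q)=\nabla\sigma(q)$. For a constant $\eta>0$, with $\pi$ applied to each block, define

$$f(x,y):=h(\pi(x),\pi(y))+\eta\sum_{q\text{ outer}}\sigma(q)-\eta\sum_{q\text{ inner}}\sigma(q).\tag{4.9}$$

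For separated keys, (4.2) shows that $f$ is $O(\sqrt D)$-Lipschitz, has an $O(1)$-Lipschitz gradient and has gap $O(D)$ at the origin. We say that a point *sees* a key $e$ if $\langle\pi(q),e\rangle>0.75$ for one of its blocks $q$.

**Lemma 4.3** (Certificates reveal the last key) *There are constants $\eta,\delta_0,\varepsilon_0>0$ such that, for separated keys, every $(\delta_0,\varepsilon_0)$-certificate (2.2) for (4.9) gives weight at least $1/4$ to points $(x,y_s)$ that see $\hat c_\emptyset$.*

*Proof* Consider first one block $q$, and abbreviate $\sigma=\sigma(q)$ and $\pi=\pi(q)$. Then $1-\|\pi\|^2=\sigma^{-2}$. The Jacobian $J=(I-\pi\pi^\top)/\sigma$ satisfies $J\pi=\sigma^{-3}\pi$ and $\|J^{-1}\|=\sigma^3$.

Suppose that $\|p\|=O(1)$ and that $\zeta:=Jp+\eta\pi$ has norm at most $\eta^2$, where $\eta\le1/4$. Taking the inner product with $\pi$ gives $\eta\|\pi\|\le\eta^2+\|p\|\sigma^{-3}$. Either $\sigma\le2$ or $\|\pi\|\ge3/4$, so in both cases $\sigma^3=O(1/\eta)$. Since $p=J^{-1}\zeta-\eta\sigma^3\pi$, every unit vector $e$ satisfies

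$$\langle p,e-\pi\rangle\ge-2\eta^2\sigma^3-\eta\sigma\ge-O(\eta^{2/3}).\tag{4.10}$$

Fix $\eta$ so that the right side is at least $-\tau$.

By (2.3), a certificate has residual $\varepsilon_1=O(\varepsilon_0+\delta_0)$ with the exact gradients at $(x,y_s)$. Delete the indices with $\|\nabla_yf(x,y_s)\|>\eta^2$ and renormalize. The deleted weight is at most $\varepsilon_1/\eta^2$. As block gradients are bounded, each outer block of the averaged gradient changes by $O(\varepsilon_1/\eta^2)$. For small $\delta_0$ and $\varepsilon_0$, the deleted weight is at most $1/2$ and each such block has norm at most $\eta^2$.

Apply (4.10) with $p=\mathbb E\nabla_qh$ for outer blocks and $p=-\nabla_qh$ for inner blocks. This gives (4.3) and (4.4) at the points $(\pi(x),\pi(y_s))$. By Lemma 4.2, more than half of the retained weight sees $\hat c_\emptyset$. ■

*Proof of Theorem 4.1* List the keys in depth-first order, by the rule

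$$\operatorname{list}(u):=\big(\hat a_u,\ \operatorname{list}(u0),\ \hat b_u,\ \operatorname{list}(u1),\ \hat c_u\big),$$

with $\operatorname{list}(u):=(\hat a_u,\hat c_u)$ for $|u|=D$ and with $\hat a_\emptyset$ omitted. Write $\operatorname{list}(\emptyset)=(e_1,\dots,e_T)$. Then $T=5\cdot2^D-4$ and $e_T=\hat c_\emptyset$.

*A call reveals at most one further key.* Expand the sums $F$ and $Z$ in (4.1). Whenever a key $e_l$ with $l\ge2$ occurs outside $\chi$, it is multiplied by the $\chi$-value of a key with index at least $l-1$. Indeed:

- $\hat a_{u0}$ is multiplied by $A_u$, and $\hat a_{u1}$ by $B_u$.
- $\hat b_u$ is multiplied by $C_{u0}$, or by $A_v$ with $v>u0$.
- In the second sum of (4.1), $\hat c_u$ is multiplied by $C_{u1}$ or by $A_v$ with $v>u1$. If $|u|=D$, it is multiplied by $A_u$.
- In the third sum, $\hat c_u$ is multiplied by $P_v$ with $v>u$. Let $w$ be the parent of $v$. If $w$ is also the parent of $u$, the required factor is $B_w$. Otherwise it is $A_w$.

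Let $f^{(j)}$ arise from $f$ by setting the $\chi$-values of all $e_l$ with $l>j$ to zero. Then $f^{(j)}$ depends only on $e_1,\dots,e_{j+1}$. It coincides with $f$ near every point that sees no $e_l$ with $l>j$.

*Random keys.* Draw the keys independently and uniformly from the unit sphere. Consider an algorithm making $Q\le2^D$ calls. Append one more call at $(x,y_s)$, where $s$ is drawn according to the weights of its output. Note that $Q+1\le T$.

Run the algorithm with its $t$th call answered from $f^{(t-1)}$. The $t$th query point is then independent of $e_t,\dots,e_T$. For a uniform unit vector $e$, $\|z\|\le1$ and $s>0$, one has $\Pr[\langle z,e\rangle\ge s]\le e^{-ds^2/2}$; see [1]. Hence the probability that, for some $t$, the $t$th point sees a key $e_l$ with $l\ge t$ is at most $(3D+1)T^2e^{-d/4}$. Outside this event, the run coincides with the run on $f$, and the appended point does not see $e_T$.

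The keys fail to be separated with probability at most $T^2e^{-d/200}$. Take $d$ to be a large constant multiple of $D$, so that both probabilities are at most $1/100$. By Lemma 4.3,

$$\Pr[\text{the keys are separated and the output is a }(\delta_0,\varepsilon_0)\text{-certificate}]\le4/100.$$

For some separated choice of keys, the success probability is therefore at most $4/99<1/20$.

*Scaling.* Replace $f$ by $z\mapsto\frac{\delta\varepsilon}{\delta_0\varepsilon_0}f(\delta_0z/\delta)$. The $(\delta,\varepsilon)$-certificates of this function correspond to the $(\delta_0,\varepsilon_0)$-certificates of $f$. Its gap is $O(D\delta\varepsilon)$, its Lipschitz constant is $O(\varepsilon\sqrt D)$, and its gradient is $O(\varepsilon/\delta)$-Lipschitz. Take $D=\lfloor c_0\nu\rfloor$, with $c_0$ so small that the first two quantities are at most $\Delta$ and $\varepsilon\sqrt\nu$. The number of variables is $(3D+1)d=O(\nu^2)$.

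This proves the theorem for $k=2$. For $k>2$, let the function be independent of $x_3,\dots,x_k$. The first two levels of any certificate then satisfy (2.2). ■

Stopping the algorithm of Theorem 3.1 at twice the bound on its expected cost gives success probability at least $1/2$. Together with Theorem 4.1, this proves (1.2).

## 5. Minmax programs with smooth data

For smooth $f$ we can take $\delta=0$. With two levels, the task is then to find $x$, points $y_s$ and convex weights $v_s$ with

$$\Big\|\sum_sv_s\nabla_xf(x,y_s)\Big\|+\sum_sv_s\|\nabla_yf(x,y_s)\|\le\varepsilon.\tag{5.1}$$

This is the approximate, unconstrained form of the system in [20, Corollary 5.1].

**Corollary 5.1** (Complexity in the smooth case) *Consider the $M$-Lipschitz functions with $L$-Lipschitz gradient and gap at most $\Delta$ at the starting point. Let $L$ be known and $0<\varepsilon\le M$.*

*(i) A deterministic algorithm computes a $(0,\varepsilon)$-certificate for $(\mathrm P_k)$ with at most*

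$$(N+1)\Big[\Big(1+\frac{16k^2M^2}{\varepsilon^2}\Big)11^N\Big]^k\quad\text{oracle calls, where }N=\Big\lceil\frac{48kL\Delta}{\varepsilon^2}\Big\rceil.$$

*(ii) Let $k\ge2$ and $M^2\ge L\Delta$, and let $L\Delta/\varepsilon^2$ exceed a sufficiently large absolute constant. Then every randomized algorithm that computes such a certificate with probability at least $1/2$ needs $2^{\Omega(L\Delta/\varepsilon^2)}$ calls, already for functions of $O((L\Delta/\varepsilon^2)^2)$ variables.*

*Proof* (i) Run the algorithm with accuracy $\varepsilon':=\varepsilon/2$ and $\delta:=\varepsilon/(2kL)$. In Step 1,

$$\langle\nabla f(p_{i-1}),d_i\rangle\ge-\rho\varepsilon'/4-Lk\rho^2/2\ge-\rho\varepsilon'/2.$$

We may therefore take $z=p_{i-1}$ without sampling. Theorem 3.1 bounds the number of rounds, and (2.3) turns the output into a $(0,\varepsilon)$-certificate.

(ii) Apply Theorem 4.1, where we may assume $C\ge1$, with $\delta:=C\varepsilon/L$. Then $\nu=L\Delta/(C\varepsilon^2)$ and $\varepsilon\sqrt\nu\le M$. Every $(0,\varepsilon)$-certificate is a $(\delta,\varepsilon)$-certificate. ■

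**Remark 5.1** (Comparison with minimization and with the usual KKT conditions) Smooth minimization has complexity $\Theta(L\Delta/\varepsilon^2)$ in high dimension [4], and this same quantity is the exponent in Corollary 5.1. A single approximately stationary pair is the case of one term in (5.1), so the lower bound also covers the usual KKT conditions. Unlike the bound for the cube in [3], it persists however many inner points are allowed, and for that relaxed task its exponent is optimal up to a constant factor.

## 6. Conclusions

For Lipschitz data with a finite initial gap, the first-order system of an unconstrained minmax program can be solved approximately with a number of oracle calls independent of the dimension. Under (3.7), the same holds for two-level programs with coupled constraints. For every fixed number $k\ge2$ of levels, and in the parameter ranges stated above, the optimal exponent is $\Theta(\Delta/(\delta\varepsilon))$ for Lipschitz data and $\Theta(L\Delta/\varepsilon^2)$ for smooth data.

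We have not determined the optimal dependence on $k$, the optimal polynomial factor in $M/\varepsilon$, or the complexity when $M$ is much smaller than $\varepsilon\sqrt\nu$.
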